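# A short proof of the convergence rate of least squares estimators in bifurcating Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Bitseki Penda's theorem on the rate of the penalized least squares estimator of the transition density of a bifurcating Markov chain. The tree is handled by conditioning on a single generation. The bracketing assumption is handled by chaining along decreasing upper brackets, whose increments have one sign and need no truncation. The proof also gives a stronger result: the exponent of convergence does not depend on the ergodicity rate.

## 1. Introduction

We begin with the model. All functions below are Borel measurable, and $\langle \mu,\psi\rangle$ denotes the integral of $\psi$ against $\mu$.

### 1.1. The binary tree

Let $\mathbb G_n=\{0,1\}^n$ be the $n$-th generation of the tree $\mathbb T=\bigcup_{n\ge0}\mathbb G_n$, so that $|\mathbb G_n|=2^n$. The concatenation of two words $v,w$ is written $vw$. The daughters of $u$ are $u0$ and $u1$.

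### 1.2. Bifurcating Markov chains

Let $\mathcal P$ be a Markov kernel from $\mathbb R$ to $\mathbb R^2$, and write $\mathcal Ph(x)=\int h(x,y,z)\,\mathcal P(x,dy\,dz)$.

**Definition 1.1.** Let $(\mathcal F_k)$ be a filtration, and let $(X_u)_{u\in\mathbb T}$ be real random variables such that $X_u$ is $\mathcal F_k$-measurable for $u\in\mathbb G_k$. Put $X_u^\vartriangle=(X_u,X_{u0},X_{u1})$. The family is a *bifurcating Markov chain* with transition $\mathcal P$ if, for all $k$ and all bounded functions $h_u$,

$$
\mathbb E\Big[\prod_{u\in\mathbb G_k}h_u(X_u^\vartriangle)\,\Big|\,\mathcal F_k\Big]=\prod_{u\in\mathbb G_k}\mathcal Ph_u(X_u). \tag{1}
$$

The law of the root is arbitrary.

### 1.3. Quantities associated with the chain

Let $\mathcal Q$ be the average of the two marginals of $\mathcal P$. It is the transition of a lineage chosen at random. We use two consequences of (1), both obtained by integrating out one generation at a time.

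First, given $\mathcal F_k$, the subtrees $(X_{vw})_{w\in\mathbb T}$, $v\in\mathbb G_k$, are independent. Indeed, (1) gives the factorization for finite products of functions of triangles, and a monotone class argument extends it. Second, for $v\in\mathbb G_k$, $m\ge0$ and bounded $h$,

$$
\mathbb E\Big[2^{-m}\sum_{w\in\mathbb G_m}h(X^\vartriangle_{vw})\,\Big|\,\mathcal F_k\Big]=\mathcal Q^m\mathcal Ph(X_v). \tag{2}
$$

The following assumption is in force throughout. It is contained in Assumptions 1.3, 2.2 and 3.1 of [2].

**Assumption 1.2.** The kernel $\mathcal P$ has a Lebesgue density, also written $\mathcal P$. The kernel $\mathcal Q$ has an invariant probability $\mu$, and there are $L,R>0$ and $\alpha\in(0,1)$ such that

$$
\mathcal Q(x,\cdot)\le L\mu,\qquad |\mathcal Q^j\psi(x)-\langle\mu,\psi\rangle|\le R\,\alpha^j\,\|\psi\|_\infty
$$

for all $x\in\mathbb R$, all $j\ge0$ and all bounded $\psi$.

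We set

$$
\mu^\vartriangle=\mu(dx)\,\mathcal P(x,dy\,dz),\qquad \bar\mu=\mu(dx)\,dy\,dz,\qquad \mu_n^\vartriangle=\frac1{|\mathbb G_n|}\sum_{u\in\mathbb G_n}\delta_{X_u^\vartriangle}.
$$

The norm $\|\cdot\|$ without a subscript is that of $L^2(\mu^\vartriangle)$.

### 1.4. A brief account of earlier work

Bifurcating models go back to the study of cell lineages by Cowan and Staudte [5], and their limit theory is due to Guyon [7]. Bitseki Penda, Hoffmann and Olivier [3] proved Bernstein inequalities for $\alpha<1/2$ and estimated $\mathcal P$ by a quotient of wavelet estimators. Bitseki Penda [2] avoided the quotient by adapting the least squares estimator of Sugiyama et al. [12]. His main result, [2, Theorem 4.1], is its rate of convergence.

The proof in [2] follows the scheme developed for independent data (see [1, 13]). It starts from a Bernstein inequality on the tree with several regimes in $\alpha$. Chaining with adaptive truncation turns this into a maximal inequality. A peeling argument and an analysis of three cases then give the rate. Adaptive truncation is the method of Ossiander [10], whose history is told by Pollard [11]. It remains the usual tool under bracketing assumptions, for instance in the recent paper [6].

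Our proof needs no Bernstein inequality on the tree, no adaptive truncation, no peeling and no case analysis. It quotes no theorem on empirical processes. It does borrow several known ideas:

- Lemma 3.1 is a comparison of $\psi$-mixing type, familiar for Markov chains [4].
- Nesting brackets by successive minima is standard and is also done in [2].
- The lower tail of a sum of independent nonnegative variables is controlled by second moments alone; see Maurer [9].
- Subtracting a quadratic term in place of peeling is the offset method of Liang, Rakhlin and Sridharan [8].

The main simplification comes from combining the second and third ideas, which makes adaptive truncation unnecessary. We know of no earlier use of this combination.

## 2. The least squares estimator of the transition density $\mathcal P$

Let $\mathcal G$ be a class of functions on $\mathbb R^3$ containing $\mathcal P$. For $g\in\mathcal G$, put

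$$
p_g(x)=\int_{\mathbb R^2} g(x,y,z)^2\,dy\,dz,\qquad \mathcal R(g)=\max\Big\{\sup_x\int_{\mathbb R^2} g(x,y,z)\,dy\,dz,\ \sup g\Big\}.
$$

Functions of $x$ are also viewed as functions of $(x,y,z)$. For $\lambda_n\ge0$, possibly random, the estimator studied in [2] is

$$
\widehat{\mathcal P}\in\operatorname*{arg\,min}_{g\in\mathcal G}\Big\{\big\langle\mu_n^\vartriangle,\tfrac12p_g-g\big\rangle+\lambda_n\mathcal R(g)^2\Big\}. \tag{3}
$$

A bracket $[l,u]$ is the set of functions lying pointwise between $l$ and $u$. Its width for a seminorm $d$ is $d(u-l)$. We write $\mathcal H_B(\delta,\mathcal G,d)$ for the logarithm of the least number of brackets of width at most $\delta$ that cover $\mathcal G$.

**Assumption 2.1.** There are $A,B>0$ and $\gamma\in(0,2)$ such that $|g|\le B$ and $p_g\le B$ for all $g\in\mathcal G$, and, for $0<\delta\le1$,

$$
\mathcal H_B\big(\delta,\mathcal G,L^2(\mu^\vartriangle)\big)\le A\delta^{-\gamma},\qquad \mathcal H_B\big(\delta,\{p_g:g\in\mathcal G\},L^2(\mu)\big)\le A\delta^{-\gamma}.
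$$

**Remark 2.2.** This follows from the hypotheses of [2]. Assumption 3.9 there imposes uniform boundedness and the entropy bound $A\delta^{-\gamma}$ on two classes, one on $\mathbb R^3$ and one on $\mathbb R$. The range $\gamma<2$ is the one in which the entropy integral of [2, Remark 3.10] converges. The seminorms are

$$
d_{\mathcal Q^\vartriangle}(h)=(c_\alpha\|\mathcal Q\mathcal Ph^2\|_\infty)^{1/2},\qquad d_{\mathcal Q}(\psi)=(c_\alpha\|\mathcal Q\psi^2\|_\infty)^{1/2},
$$

with a constant $c_\alpha\ge1$. Since $\mu\mathcal Q=\mu$, they dominate our $L^2$ norms.

The class on $\mathbb R$ serves in [2] to contain $p_{\mathcal P}$ and $p_{\widehat{\mathcal P}}$ (see Remark 3.11 and Section 6.1 there). If it does not contain every $p_g$, discard the other $g$ from $\mathcal G$. The class still contains $\mathcal P$, and $\widehat{\mathcal P}$ still satisfies (3).

**Remark 2.3.** This link between the two classes is tacit in the statement of [2, Theorem 4.1], and it cannot be dropped. Take $\mathcal P=q(y)q(z)$, with $q$ a continuous density supported in $[0,\frac12]$. Take a continuous $w\not\equiv0$ supported in $[1,2]^2$, with $0\le w\le\frac12$. The functions $\mathcal P+a(x)w(y,z)$, for continuous $a:\mathbb R\to[0,1]$, lie in one bracket of width zero and have the same penalty. Yet every $a$ vanishing on $\{X_u:u\in\mathbb G_n\}$ gives a minimizer, so minimizers need not be consistent.

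## 3. Maximal inequalities for bifurcating Markov chains

Let $m\ge1$ be the least integer such that $RL\alpha^{m-1}\le\frac12$. It does not depend on $n$. For $n\ge m$, put $N=2^{n-m}$ and define, for bounded $h$ on $\mathbb R^3$,

$$
\rho_n(h)=\frac1N\sum_{v\in\mathbb G_{n-m}}\mathcal Q^m\mathcal Ph(X_v),\qquad Z_n(h)=\langle\mu_n^\vartriangle,h\rangle-\rho_n(h).
$$

Both are linear in $h$. By (2), $\rho_n(h)$ is the conditional mean of $\langle\mu_n^\vartriangle,h\rangle$ given $\mathcal F_{n-m}$. Ergodicity is used only in the following lemma.

**Lemma 3.1.** *If $h$ is bounded and $\mathcal Ph\ge0$, then*

$$
\tfrac12\langle\mu^\vartriangle,h\rangle\le\rho_n(h)\le2\langle\mu^\vartriangle,h\rangle .
$$

For finite classes we have the following bound.

**Lemma 3.2.** *Let $t>0$, and let $S$ be a nonempty finite set of bounded functions such that $th\le1$ for all $h\in S$. Then*

$$
\mathbb E\max_{h\in S}\big\{Z_n(h)-2t\|h\|^2\big\}\le\frac{\log|S|}{Nt}.
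$$

The condition is $th\le1$, with no absolute value. For nonpositive functions, every $t>0$ is therefore allowed. This is what lets us pass to infinite classes by ordinary chaining.

**Theorem 3.3.** *Let $\mathcal C$ be a class of functions from $\mathbb R^3$ to $[-b,b]$. Suppose that $\mathcal H_B(\delta,\mathcal C,L^2(\mu^\vartriangle))\le A'\delta^{-\gamma}$ for $0<\delta\le1$, where $0<\gamma<2$. Let $0<t\le1/b$ and $n\ge m$. There is an integrable random variable $\xi_n$ such that*

$$
Z_n(f)\le4t\|f\|^2+\xi_n\quad\text{for all }f\in\mathcal C,\qquad \mathbb E\,\xi_n\le C\,N^{-2/(2+\gamma)},
$$

*where $C$ depends only on $A'$, $\gamma$ and $t$.*

**Remark 3.4.** Theorem 3.3 takes over the role of the auxiliary inequality [2, Theorem 3.6], which we neither use nor reprove. That inequality centers at $\mu^\vartriangle$, so it must account for the speed at which the whole tree approaches equilibrium. For least squares, it is enough to know the conditional mean up to a constant factor.

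## 4. The rate of convergence

**Theorem 4.1.** *Under Assumptions 1.2 and 2.1, for each $n\ge m$ there is a random variable $\zeta_n\ge0$ such that, for every $\lambda_n\ge0$ and every minimizer in (3),*

$$
\|\widehat{\mathcal P}-\mathcal P\|^2_{L^2(\bar\mu)}\le8\,\mathcal R(\mathcal P)^2\lambda_n+\zeta_n,\qquad \mathbb E\,\zeta_n\le C\,2^m\,|\mathbb G_n|^{-2/(2+\gamma)}.
$$

*The constant $C$ depends only on $A$, $B$ and $\gamma$.*

To recover the statement of [2], we recall its parameters:

$$
\kappa_n(\alpha)=\max\{1,(2\alpha)^{n/2}\},\qquad \mathfrak e(\alpha)=\min\{1,\log_2(1/\alpha)\},\qquad \delta_n=|\mathbb G_n|^{-\mathfrak e(\alpha)/(2+\gamma)}.
$$

**Corollary 4.2** ([2, Theorem 4.1]). *Under the same assumptions, if $\lambda_n\to0$ and $\lambda_n^{-1}=o_{\mathbb P}\big(\kappa_n(\alpha)^{-4/(2+\gamma)}\delta_n^{-2}\big)$, then*

$$
\|\widehat{\mathcal P}-\mathcal P\|_{L^2(\bar\mu)}=O_{\mathbb P}(\lambda_n^{1/2}).
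$$

**Remark 4.3.** For $\alpha>1/2$, the condition of [2] reads $\lambda_n\gg(2\alpha^2)^{2n/(2+\gamma)}$. It becomes more restrictive as $\alpha$ grows, and no sequence tending to zero satisfies it once $\alpha\ge1/\sqrt2$. Theorem 4.1 gives the rate $|\mathbb G_n|^{-1/(2+\gamma)}$ for every $\alpha\in(0,1)$, whenever $\lambda_n=O(|\mathbb G_n|^{-2/(2+\gamma)})$. This is the usual bound for independent observations [13]. The ergodicity rate enters only through the constant $2^m$.

## 5. Appendix

### 5.1. Proof of Theorem 4.1 and Corollary 4.2

For $g\in\mathcal G$, set

$$
f_g=2(g-\mathcal P)-(p_g-p_{\mathcal P}),\qquad D_g(x)=\int_{\mathbb R^2}(g-\mathcal P)^2(x,y,z)\,dy\,dz,
$$

and $r_g^2=\langle\mu,D_g\rangle=\|g-\mathcal P\|^2_{L^2(\bar\mu)}$. Comparing $\widehat{\mathcal P}$ with $\mathcal P$ in (3) gives

$$
\langle\mu_n^\vartriangle,f_{\widehat{\mathcal P}}\rangle\ge-2\lambda_n\mathcal R(\mathcal P)^2. \tag{4}
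$$

Expanding the square shows that $\mathcal Pf_g=-D_g$. Lemma 3.1, applied to $-f_g$, then gives

$$
\rho_n(f_g)\le-\tfrac12r_g^2. \tag{5}
$$

Since $p_g-p_{\mathcal P}=\int(g-\mathcal P)(g+\mathcal P)\,dy\,dz$, the Cauchy–Schwarz inequality yields $(p_g-p_{\mathcal P})^2\le4BD_g$. Using also $\mathcal P\le B$, we get

$$
\|f_g\|^2\le8\|g-\mathcal P\|^2+2\|p_g-p_{\mathcal P}\|^2\le16B\,r_g^2. \tag{6}
$$

The class $\mathcal C=\{f_g:g\in\mathcal G\}$ is bounded by $b=5B$. Brackets of width $\delta/3$ for $g$ and for $p_g$ give a bracket of width at most $\delta$ for $f_g$. So Theorem 3.3 applies with $A'=18A$ and $t=1/(256B)$. Together with (5) and (6), it gives, simultaneously for all $g\in\mathcal G$,

$$
\langle\mu_n^\vartriangle,f_g\rangle=\rho_n(f_g)+Z_n(f_g)\le-\tfrac12r_g^2+\tfrac14r_g^2+\xi_n .
$$

Taking $g=\mathcal P$ shows that $\xi_n\ge0$. Taking $g=\widehat{\mathcal P}$ and using (4) gives

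$$
r^2_{\widehat{\mathcal P}}\le8\,\mathcal R(\mathcal P)^2\lambda_n+4\xi_n .
$$

Since $N^{-2/(2+\gamma)}\le2^m|\mathbb G_n|^{-2/(2+\gamma)}$, the theorem holds with $\zeta_n=4\xi_n$.

For the corollary, $\kappa_n(\alpha)\ge1$ and $\mathfrak e(\alpha)\le1$, so its hypothesis implies $\lambda_n^{-1}|\mathbb G_n|^{-2/(2+\gamma)}=o_{\mathbb P}(1)$. By Markov's inequality, $\zeta_n=O_{\mathbb P}(|\mathbb G_n|^{-2/(2+\gamma)})$. Hence $\zeta_n=o_{\mathbb P}(\lambda_n)$, and the corollary follows. ∎

### 5.2. Proof of Theorem 3.3

Let $\varepsilon=N^{-1/(2+\gamma)}$, so that $\varepsilon^{-\gamma}=N\varepsilon^2$. Choose an integer $K\ge1$ with $2^{-K}\le\varepsilon$. For $0\le k\le K$, fix a minimal cover of $\mathcal C$ by brackets of width at most $2^{-k}\varepsilon$. For each $f\in\mathcal C$, choose a bracket of this cover containing $f$, call its upper end $U_k$, and set

$$
f_k=\min\{b,U_0,\dots,U_k\}.
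$$

Then

$$
b\ge f_0\ge f_1\ge\dots\ge f_K\ge f,\qquad \|f_k-f\|\le2^{-k}\varepsilon. \tag{7}
$$

Let $S_0=\{f_0:f\in\mathcal C\}$, and $S_k=\{f_k-f_{k-1}:f\in\mathcal C\}$ for $k\ge1$. An element of $S_k$ is determined by the brackets chosen at levels $0,\dots,k$. Hence

$$
\log|S_k|\le\sum_{j=0}^kA'(2^{-j}\varepsilon)^{-\gamma}\le A'(k+1)\,2^{k\gamma}N\varepsilon^2. \tag{8}
$$

We bound the terms of the identity

$$
Z_n(f)=Z_n(f_0)+\sum_{k=1}^KZ_n(f_k-f_{k-1})+Z_n(f-f_K).
$$

**The first term.** Put $T_0=\max_{h\in S_0}\{Z_n(h)-2t\|h\|^2\}$. Since $tb\le1$, Lemma 3.2 and (8) give $\mathbb E\,T_0\le A'\varepsilon^2/t$. By (7), $\|f_0\|^2\le2\|f\|^2+2\varepsilon^2$, so

$$
Z_n(f_0)\le4t\|f\|^2+4t\varepsilon^2+T_0 .
$$

**The increments.** For $k\ge1$, put $T_k=\max_{h\in S_k}Z_n(h)$. By (7), $f-f_{k-1}\le f_k-f_{k-1}\le0$. Every $h\in S_k$ is thus nonpositive and satisfies $\|h\|\le2^{1-k}\varepsilon$. We may therefore apply Lemma 3.2 with the parameter $t_k=2^{k(1+\gamma/2)}$. With (8), this gives

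$$
\mathbb E\,T_k\le2t_k\,4^{1-k}\varepsilon^2+\frac{A'(k+1)2^{k\gamma}\varepsilon^2}{t_k}=\big(8+A'(k+1)\big)\,2^{-k(1-\gamma/2)}\,\varepsilon^2 .
$$

**The remainder.** Since $f-f_K\le0$, its empirical mean is nonpositive. By Lemma 3.1 and (7),

$$
Z_n(f-f_K)\le\rho_n(f_K-f)\le2\|f_K-f\|\le2\varepsilon^2 .
$$

Adding these bounds, we obtain $Z_n(f)\le4t\|f\|^2+\xi_n$ for all $f\in\mathcal C$, where $\xi_n=(2+4t)\varepsilon^2+\sum_{k=0}^KT_k$. Moreover,

$$
\mathbb E\,\xi_n\le\Big(2+4t+\frac{A'}t+\sum_{k\ge1}\big(8+A'(k+1)\big)2^{-k(1-\gamma/2)}\Big)\varepsilon^2 .
$$

The series converges because $\gamma<2$. ∎

### 5.3. Proof of Lemma 3.1

Let $\psi=\mathcal Ph\ge0$, so that $\langle\mu,\psi\rangle=\langle\mu^\vartriangle,h\rangle$. The first inequality of Assumption 1.2 gives $\|\mathcal Q\psi\|_\infty\le L\langle\mu,\psi\rangle$. Apply the second to $\mathcal Q\psi$, with $j=m-1$. For all $x$,

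$$
|\mathcal Q^m\psi(x)-\langle\mu,\psi\rangle|\le RL\alpha^{m-1}\langle\mu,\psi\rangle\le\tfrac12\langle\mu,\psi\rangle .
$$

Averaging over $x=X_v$, $v\in\mathbb G_{n-m}$, proves the lemma. ∎

### 5.4. Proof of Lemma 3.2

Fix $h\in S$. For $v\in\mathbb G_{n-m}$, let $W_v(h)=2^{-m}\sum_{w\in\mathbb G_m}h(X^\vartriangle_{vw})$. Then $tW_v(h)\le1$ and $W_v(h)^2\le W_v(h^2)$. The inequality $e^s\le1+s+s^2$ holds on the whole half-line $s\le1$. Combining it with (2) and $1+s\le e^s$, we get

$$
\mathbb E\big[e^{tW_v(h)}\,\big|\,\mathcal F_{n-m}\big]\le\exp\big(t\,\mathcal Q^m\mathcal Ph(X_v)+t^2\,\mathcal Q^m\mathcal P(h^2)(X_v)\big).
$$

The variables $W_v(h)$ are independent given $\mathcal F_{n-m}$, and their sum is $N\langle\mu_n^\vartriangle,h\rangle$. Multiplying over $v$ and applying Lemma 3.1 to $h^2$ gives

$$
\mathbb E\big[e^{NtZ_n(h)}\,\big|\,\mathcal F_{n-m}\big]\le e^{Nt^2\rho_n(h^2)}\le e^{2Nt^2\|h\|^2}.
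$$

Finally, by Jensen's inequality,

$$
\exp\Big(Nt\,\mathbb E\max_{h\in S}\{Z_n(h)-2t\|h\|^2\}\Big)\le\sum_{h\in S}\mathbb E\,e^{NtZ_n(h)-2Nt^2\|h\|^2}\le|S| .
$$

Taking logarithms proves the lemma. ∎
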